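# The scope and limits of pseudoinverse debiasing under Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing the lasso with a scaled Moore–Penrose pseudoinverse gives closed-form confidence intervals for all $p$ coefficients of a linear model. We determine exactly when these intervals are valid. We assume Gaussian regressors with bounded variances and smallest eigenvalue bounded away from zero, $p\ge 2n$, and approximate sparsity $s=o(\sqrt n/\log p)$. Validity holds if and only if the regressors are nearly uncorrelated, in an explicit sense, given a copy of themselves with added noise of variance of order $p/n$.

We then consider designs with local Markov dependence and up to $n/2$ factors whose loadings have leverage at most $1/m$. A banded version of the estimator is valid over this class if and only if $m\gg s\sqrt{\log p}\,(p/n)$. A data-driven negative ridge penalty lowers the threshold to $s\sqrt{\log p}\sqrt{p/n}$ at the same computational cost. When $p/n\to\infty$, this order is optimal among all procedures, linear or not, that use only the response, the matrix $XX^\top$, the neighbouring regressors, and the lasso fit with its selected regressors.

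## 1 Introduction

Genetic association studies regress one outcome on $10^5$ or more variables and call for a confidence interval for each coefficient. The debiased lasso supplies such intervals (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), but it solves a separate optimization problem for every variable.

Boot and Nibbering (2017) replace these $p$ problems by one pseudoinverse with rescaled rows. They prove validity for spherically symmetric regressors, possibly with a fixed number of factors whose loadings are also spherically symmetric. No fixed pattern of nonzero correlations has this symmetry. Their simulations show that the method survives some departures from symmetry and fails under others. This leaves two questions. For which covariance matrices is the method valid? Where it fails, could a similar closed-form method succeed?

This paper studies both questions for Gaussian regressors, with $p\ge2n$ and approximate sparsity $s=o(\sqrt n/\log p)$. The covariance matrix $\Sigma$ has bounded diagonal and smallest eigenvalue bounded away from zero. Its largest eigenvalue is unrestricted.

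Our first result is a necessary and sufficient condition. The pseudoinverse acts as if the regressors $x$ had covariance
$$
\Sigma_\kappa=(\Sigma^{-1}+\kappa^{-1}I)^{-1}=\operatorname{Cov}(x\mid x+\sqrt\kappa\,\xi),\tag{1}
$$
where $\xi$ is independent standard normal noise and $\kappa\asymp p/n$. The intervals are valid exactly when the correlations left in $\Sigma_\kappa$ are small in the directions in which the lasso can err. The condition holds under equicorrelation. It fails for every first-order autoregression with fixed nonzero correlation, and even for some $\Sigma$ within $n^{-1/2}$ of the identity in every entry.

Our second result is a better closed-form estimator for designs with local Markov dependence and up to $n/2$ factors. Banded scaling removes the local dependence. A negative ridge penalty reduces $\kappa$ from order $p/n$ to order $\sqrt{p/n}$, so that each factor can be confined to $\sqrt{p/n}$ times fewer variables. Neither the number of factors nor a gap in the spectrum is needed.

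Our third result is a matching lower bound when $p/n\to\infty$. It applies to every procedure that sees the distant, unselected regressors only through $XX^\top$ and the lasso fit. Below the order of our threshold, no such procedure gives valid intervals of length $O(n^{-1/2})$, even if it knows $\Sigma$.

Ridge weights are used for inference by Bühlmann (2013), who adds a conservative bias bound, and by Battey and Reid (2023). Other closed-form corrections are given by Li and Sur (2023) for rotationally invariant designs and by Banerjee et al. (2025) for diagonal covariance. Approximations of ridge projections by $\Sigma(\Sigma+\kappa I)^{-1}$ are well known (Knowles and Yin, 2017; Dereziński et al., 2020; Cheng and Montanari, 2024). We need an entrywise version for negative, data-dependent penalties and unbounded spectra. Its proof uses a Gaussian decomposition as in Bellec and Zhang (2023). Kobak et al. (2020) and Tsigler and Bartlett (2023) show that negative penalties can improve prediction. The scale $\sqrt{p/n}$ is that of the transition of Baik et al. (2005).

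Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. All proofs are in the appendices.

**Notation.** The columns of $X$ are $x_j$, and $X_N$ collects those with index in $N$. The vector $e_j$ is the unit vector of variable $j$, and $1_N$ is the indicator vector of $N$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\max}$ the largest absolute entry. We set
$$\lambda_0=\sqrt{\log p/n},\qquad t=s\sqrt{\log p}.$$
Limits are taken as $n\to\infty$. The positive constants $c,C$ can change between lines and depend only on quantities declared fixed. "With high probability" means with probability tending to one, uniformly over the parameters.

## 2 High-dimensional linear regression

The model is
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $X$ is $n\times p$ and independent of $\varepsilon$. The noise level is known and normalized to one.

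### 2.1 A debiased estimator

Let $\hat\beta^{L}$ minimize $(2n)^{-1}\|y-Xb\|_2^2+\lambda\|b\|_1$. For a $p\times n$ matrix $M$ computed from $X$, set $\hat\beta=\hat\beta^L+M(y-X\hat\beta^L)$. With $h=\beta-\hat\beta^L$ and $Z=\sqrt nM\varepsilon$,
$$
\sqrt n(\hat\beta-\beta)=Z+\sqrt n(MX-I)h,\qquad Z\mid X\sim N(0,\Omega),\qquad \Omega=nMM^\top. \tag{2}
$$

### 2.2 The approximate inverse

#### 2.2.1 Pseudoinverse, ridge and banded scaling

Write $K=XX^\top$, $R=(K+\gamma I)^{-1}$ and $P=X^\top RX$. Fix an integer $q\ge0$ and let $N_j=\{k:|k-j|\le q\}$. The $j$-th row of $M$ is $M_j^\top$, where
$$
M_j=RX_{N_j}(X_{N_j}^\top RX_{N_j})^{-1}e_j. \tag{3}
$$
For $q=0$, this is the pseudoinverse estimator of Boot and Nibbering (2017) when $\gamma=0$, and their ridge estimator when $\gamma>0$. Taking $q>0$ is useful when the variables have a known order, such as position on a chromosome.

#### 2.2.2 Negative ridge regularization

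Let $d_1\le\dots\le d_n$ be the eigenvalues of $K$. For a deterministic $a\in[1,n]$, with default value $a=1$, define
$$
\hat\gamma=\big\lceil d_{\lceil n/2\rceil}-2d_1+a\sqrt{np}\,\big\rceil. \tag{4}
$$
The matrix $K+\hat\gamma I$ is always positive definite. The rounding only simplifies a union bound.

In a factor model, the idiosyncratic part of $K$ is a multiple of the identity of order $p$, up to fluctuations of order $\sqrt{np}$. This multiple acts as an unintended ridge penalty, and (4) subtracts most of it. In such models $\hat\gamma$ is negative with high probability if $a=o(\sqrt{p/n})$.

#### 2.2.3 Alternative specifications

Let $\hat S$ be the support of $\hat\beta^L$. An interval for $\beta_j$ is *Gram-based* if it is a measurable function of
$$\mathcal D_j=(y,\ K,\ X_{N_j},\ \hat\beta^L,\ X_{\hat S}).$$
This class contains (3) with $R$ replaced by any function of $K$. It also contains the basic forms of principal component adjustment (Price et al., 2006) and mixed-model association analysis (Kang et al., 2010). It does not contain the nodewise lasso.

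### 2.3 Inference

Fix $\alpha\in(0,1/2)$. The intervals based on (3) are
$$
I_j=\Big[\hat\beta_j-z_{\alpha/2}\sqrt{\Omega_{jj}/n},\ \ \hat\beta_j+z_{\alpha/2}\sqrt{\Omega_{jj}/n}\Big]. \tag{5}
$$
A family of intervals is *valid* if
$$\liminf_{n\to\infty}\ \inf_{\beta\in\mathcal B}\ \min_j\ \Pr(\beta_j\in I_j)\ge1-\alpha,$$
with $\mathcal B$ defined in Assumption 1. It has *root-$n$ length* if, for some $C$, each interval has length at most $C/\sqrt n$ with high probability, uniformly in $j$. Over a class of covariance matrices, both properties are required uniformly in $\Sigma$.

### 2.4 Computational complexity

Computing $K$, its eigenvalues and $RX$ takes $O(n^2p)$ operations. Each interval then takes $O(n)$ more. Beyond one lasso fit, the cost is therefore $O(n^2p)$ for every penalty considered here, and no $p\times p$ matrix is formed.

## 3 Theoretical results

### 3.1 Assumptions

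**Assumption 1.** We have $p\ge2n$, and the integer $s\ge1$ satisfies $s\log p=o(\sqrt n)$. The coefficients lie in
$$\mathcal B=\Big\{\beta:\ \sum_j\min(|\beta_j|/\lambda_0,1)\le s\Big\}.$$

**Assumption 2.** The rows of $X$ are independent $N(0,\Sigma)$, with $\lambda_{\min}(\Sigma)\ge1/c_0$ and $\max_j\Sigma_{jj}\le c_0$ for a fixed $c_0\ge2$.

**Assumption 3.** The lasso penalty is $\lambda=A\lambda_0$ for a fixed $A\ge4\sqrt{c_0}$.

The set $\mathcal B$ is the capped-$\ell_1$ class of Zhang and Zhang (2014). It contains all $s$-sparse vectors. Assumption 2 imposes no symmetry and no sparsity on $\Sigma$ or its inverse.

Two of our results concern the following designs.

**Definition 1.** For $1\le m\le p$, the class $\mathcal S(m)$ consists of the matrices $\Sigma=\Psi+FF^\top$ with $\max_j\Sigma_{jj}\le c_0$ such that:

- $\Psi$ has eigenvalues in $[1/c_0,c_0]$, and $(\Psi^{-1})_{jk}=0$ for $|j-k|>q$;
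- $F$ has rank at most $n/2$, and the orthogonal projection $\Pi_F$ on its column space has diagonal entries at most $1/m$.

A single factor with equal loadings on $m$ variables has leverage $1/m$. Thus $m$ measures how widely the factors are spread. No lower bound is placed on their strength.

### 3.2 Theorems

For a symmetric matrix $S$, let $B(S)$ be the matrix whose $j$-th row is
$$e_j^\top(S_{N_jN_j})^{-1}S_{N_j,\cdot}-e_j^\top .$$
If $q=0$, it has zero diagonal and off-diagonal entries $S_{jk}/S_{jj}$. The first theorem identifies the bias under any design.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\gamma$ be deterministic and nonnegative, or equal to $\hat\gamma$. Put $\hat\kappa=1/\operatorname{tr}R$. With high probability, $c\le\Omega_{jj}\le C$ for all $j$,*
$$\|\hat\kappa P-\Sigma_{\hat\kappa}\|_{\max}\le C\lambda_0,\tag{6}$$
*and*
$$\big\|\sqrt n(\hat\beta-\beta)-Z-\sqrt n\,B(\Sigma_{\hat\kappa})h\big\|_\infty\le C\,\frac{s\log p}{\sqrt n}.\tag{7}$$
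*For deterministic $\gamma\ge0$, the same holds with $\hat\kappa$ replaced by the unique positive solution $\kappa_\gamma$ of*
$$\operatorname{tr}\{\Sigma(\Sigma+\kappa I)^{-1}\}+\gamma/\kappa=n,\tag{8}$$
*and $\kappa_\gamma\asymp(p+\gamma)/n$.*

The proof is in Appendix B.1. To obtain a criterion, define the *leakage*
$$
\ell(\kappa)=\max\big\{\|B(\Sigma_\kappa)v\|_\infty:\ \|v\|_1\le s,\ \|\Sigma v\|_\infty\le1\big\},
$$
with $\Sigma_\infty=\Sigma$. Up to constants, the constraint set contains the rescaled lasso error $h/\lambda_0$. Conversely, each of its elements is that error for some $\beta\in\mathcal B$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\gamma\ge0$ is deterministic. The following are equivalent:*

1. *$\sqrt{\log p}\ \ell(\kappa_\gamma)\to0$.*
2. *$\|\sqrt n(\hat\beta-\beta)-Z\|_\infty\to0$ in probability, uniformly over $\mathcal B$.*
3. *The intervals (5) are valid.*

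*If $\sqrt{\log p}\ \ell(\kappa_\gamma)\to\infty$, the worst-case coverage tends to zero. Whatever the leakage, if $\gamma=O(p)$, the average coverage $p^{-1}\sum_j\Pr(\beta_j\in I_j)$ tends to $1-\alpha$ uniformly over $\mathcal B$.*

The proof is in Appendix B.2. Statement 2 permits simultaneous inference, for example with the Bonferroni critical value increased by any fixed positive amount. The last claim shows that nominal coverage averaged over all coefficients is no evidence of validity.

Positive penalties increase $\kappa_\gamma$. The next theorem shows what is gained by moving in the other direction.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(a) Let $\gamma\ge0$ be deterministic. If $\gamma=O(p)$ and $m/(tp/n)\to\infty$, the intervals (5) are valid over $\mathcal S(m)$. If $m/(tp/n)\not\to\infty$, they are not valid over $\mathcal S(m)$ for any deterministic $\gamma\ge0$.*

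*(b) Let $\gamma=\hat\gamma$. Uniformly over $\mathcal S(m)$, with high probability,*
$$\|\sqrt n(\hat\beta-\beta)-Z\|_\infty\le C\Big(\frac{s\log p}{\sqrt n}+\frac{a\,t\sqrt{p/n}}{m}\Big).$$
*In particular, with $a=1$ the intervals (5) are valid over $\mathcal S(m)$ if $m/(t\sqrt{p/n})\to\infty$.*

*(c) In (b), if $a\to\infty$ and $\operatorname{rank}F=o(n)$, then $\Omega_{jj}\le(\Sigma^{-1})_{jj}+o_p(1)$ uniformly in $j$.*

The proof is in Appendix B.3. When $m/(t\sqrt{p/n})\to\infty$ and there are $o(n)$ factors, a slowly growing $a$ gives both validity and (c). The asymptotic variance is then no larger than the variance $(\Sigma^{-1})_{jj}$ of the nodewise lasso. The threshold in (b) cannot be improved by any Gram-based method.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $p/n\to\infty$. Valid Gram-based intervals of root-$n$ length exist over $\mathcal S(m)$ if and only if*
$$\liminf_{n\to\infty}\ \frac{m}{s\sqrt{\log p}\,\sqrt{p/n}}>0.$$
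*If this ratio tends to zero, there are a one-factor matrix $\Sigma\in\mathcal S(m)$ and $s$-sparse vectors $\beta,\beta'$ such that $\sqrt n|\beta_1-\beta_1'|\to\infty$, while the total variation distance between the two laws of $\mathcal D_1$ tends to zero.*

The proof is in Appendix B.4. Both laws have the same $\Sigma$, so knowing it does not help. The obstruction thus differs from that of Cai and Guo (2017), which comes from an unknown $\Sigma$ and is absent at these sparsity levels. The key step is that, given $K$, the law of a weak factor is an exponential tilt of an even, strongly log-concave density.

For designs without strong factors, we can decide the existence question for each $\Sigma$ separately.

**Theorem 5.** *Suppose Assumptions 1–3 hold and $\|\Sigma\|^2s\log p=o(p/n)$. Valid Gram-based intervals of root-$n$ length exist at $\Sigma$ if and only if $\sqrt{\log p}\ \ell(\infty)=O(1)$.*

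The proof is in Appendix B.5. The leakage $\ell(\infty)$ corresponds to ordinary least squares of the lasso residual on $X_{N_j}$. On these designs, no use of $K$ restores the root-$n$ rate where that simple correction loses it.

## 4 Examples

### 4.1 Equicorrelation

Let $\Sigma=(1-\rho)I+\rho11^\top$ with fixed $\rho\in(0,1)$. This matrix belongs to $\mathcal S(p)$ for a suitable $c_0$. Since $t=o(n)$, Theorem 3(a) shows that the pseudoinverse intervals are valid.

### 4.2 Autoregressions and small groups

Take $q=0$, any deterministic $\gamma\ge0$, and $\kappa=\kappa_\gamma$. Suppose row $j$ of $\Sigma^{-1}$ has bounded $\ell_1$ norm and $|(\Sigma^{-1})_{jk}|\ge c$ for some $k\ne j$. This covers $\Sigma_{jk}=\rho^{|j-k|}$ with fixed $\rho\neq0$, and correlated groups of fixed size.

By (1), $\Sigma_\kappa^{-1}$ and $\Sigma^{-1}$ agree off the diagonal. The identity $\sum_i(\Sigma_\kappa^{-1})_{ji}(\Sigma_\kappa)_{ik}=0$ therefore forces $|(\Sigma_\kappa)_{ik}|\ge c$ for some $i\ne k$. Inequality (B.2), with $v=e_k/c_0$, shows that the coverage of $I_i$ tends to zero at a vector with one nonzero coefficient.

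This agrees qualitatively with the experiments of Boot and Nibbering (2017), which use a cross-validated lasso. At $(p,n)=(10000,400)$ and $\rho=0.9$, they report coverage of 0.74 on the nonzero coefficients and 0.96 on average over the others.

For the autoregression with $q=0$ and $p/n\to\infty$, no Gram-based interval is both valid and of root-$n$ length. This follows from Lemma 4 with $j=1$, $v=(e_2-\rho e_1)/2$ and $b=n^{-1/2}\min(\log p,p/n)^{1/4}$. With $q=1$ the design belongs to $\mathcal S(p)$, and (5) is valid.

### 4.3 Bias created by the pseudoinverse

Take $q=0$, $\gamma=0$ and $p/n\to\infty$. Let $\Sigma=\Psi+FF^\top$, where
$$\Psi=I-\tfrac14 1_{\{1,2\}}1_{\{1,2\}}^\top,\qquad F=(\tfrac12,\tfrac12,n^{-1/2},\dots,n^{-1/2})^\top.$$
Then $\|\Sigma-I\|_{\max}\le n^{-1/2}$. By (2), (A.1) and Lemma 1, the marginal weights $M_j=x_j/\|x_j\|_2^2$ give valid intervals.

All but two eigenvalues of $\Sigma$ equal one, so $\kappa_0\sim p/n\sim\|F\|_2^2$. Formula (B.3) gives $(\Sigma_{\kappa_0})_{12}\to-\frac14+\frac18=-\frac18$. The worst-case coverage of the pseudoinverse intervals therefore tends to zero. Adjusting for the factor has made two independent regressors correlated.

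## 5 Conclusion

For Gaussian regressors under Assumptions 1–3, pseudoinverse debiasing is governed by the conditional covariance $\Sigma_\kappa$ at $\kappa\asymp p/n$. For designs with local Markov dependence and factors, a negative penalty reduces $\kappa$ to order $\sqrt{p/n}$. When $p/n\to\infty$, the resulting threshold is optimal among Gram-based procedures. The results do not cover non-Gaussian regressors or cross-validated lasso penalties, and the lower bounds do not apply to procedures that search through the other columns.

## Appendix A: Preliminary results

### A.1 Standard inequalities

**(F1)** If $g\sim N(0,I_k)$ and $H$ is a fixed matrix, then $|g^\top Hg-\operatorname{tr}H|\le C(\sqrt{kx}+x)\|H\|$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 6.2.1).

**(F2)** For $p'\ge n$, the singular values of an $n\times p'$ standard Gaussian matrix are within $\sqrt n+x$ of $\sqrt{p'}$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).

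**(F3)** A density proportional to $e^{-U}$ on an open convex set, with $\nabla^2U\succeq I/\omega$, has covariance at most $\omega I$ (Brascamp and Lieb, 1976).

By (F1), Gaussian tail bounds and (F2), with high probability
$$
\|X^\top X/n-\Sigma\|_{\max}\le C\lambda_0,\quad \|X^\top\varepsilon/n\|_\infty\le2\sqrt{c_0}\lambda_0,\quad cp\le d_1\le d_{\lceil n/2\rceil}\le Cp. \tag{A.1}
$$
The last bound uses $d_{\lceil n/2\rceil}\le2\operatorname{tr}K/n$.

### A.2 Properties of $\Sigma_\kappa$ and $B$

Diagonalizing $\Sigma$ gives
$$
(c_0+1/\kappa)^{-1}I\preceq\Sigma_\kappa\preceq\Sigma,\qquad \Sigma_\kappa^2\preceq\kappa\Sigma. \tag{A.2}
$$
The derivative of $\Sigma_\kappa$ in $\log\kappa$ is $\Sigma_\kappa^2/\kappa$, which lies between $0$ and $\Sigma$. Hence
$$\|\Sigma_\kappa-\Sigma_{\kappa'}\|_{\max}\le c_0|\log(\kappa/\kappa')|.\tag{A.3}$$
Suppose $S$ and $S'$ have bounded entries, and all their $N_j\times N_j$ blocks are at least $cI$. Since these blocks have bounded size,
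$$\|B(S)-B(S')\|_{\max}\le C\|S-S'\|_{\max}.\tag{A.4}$$

### A.3 Four lemmas

The proofs are in Appendix C. Lemmas 1, 2 and 4 are stated under Assumptions 1–3.

**Lemma 1.** *On (A.1), for large $n$, we have $\|h\|_1\le Cs\lambda_0$ and $\|\Sigma h\|_\infty\le C\lambda_0$. If also $\|\beta\|_1\le s\lambda_0$ and $\|\Sigma\beta\|_\infty\le\lambda_0$, then $\hat\beta^L=0$.*

**Lemma 2.** *Fix $c_1>0$, and let $\gamma\in\mathbb R$ and $u,v\in\mathbb R^p$ be deterministic. For large $n$, the following holds with probability at least $1-p^{-7}$. If $K+\gamma I\succ0$, $\operatorname{tr}R\ge c_1n\|R\|$ and $|\tau/\operatorname{tr}R-1|\le1/n$, then*
$$|u^\top Pv-\tau\,u^\top\Sigma(I-P)v|\le C\sqrt{u^\top\Sigma u\,\log p}\ \|RXv\|_2.$$

**Lemma 3.** *Let $w\sim N(\mu,\omega I_n)$, $\varepsilon\sim N(0,I_n)$ and $W\sim\mathrm{Wishart}_n(p',I)$ be independent, with $\omega\ge1$ and $\|\mu\|_2^2\le2\omega n$. Put $\delta=\omega\sqrt{n/p'}$. If*
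$$\delta\to0,\qquad b^2\|\mu\|_2^2\,\delta\to0,\qquad nb^4\omega^2\to0,$$
*then the total variation distance between the laws of $(W+ww^\top,\,bw+\varepsilon)$ and $(W+ww^\top,\,b\mu+\varepsilon)$ tends to zero.*

**Lemma 4.** *Let $\|v\|_1\le s$, $\|\Sigma v\|_\infty\le1$ and $(\Sigma v)_{N_j}=0$. If $0\le b\le\lambda_0$ and $b^2v^\top\Sigma^3v=o(p/n^2)$, then the total variation distance between the laws of $\mathcal D_j$ under $\beta=0$ and $\beta=bv$ tends to zero.*

## Appendix B: Proofs of the main theory

### B.1 Proof of Theorem 1

Work on (A.1). For deterministic $\gamma\ge0$, we have $\|R\|\le C/(p+\gamma)$ and $\operatorname{tr}R\ge cn/(p+\gamma)$, so $\hat\kappa\asymp(p+\gamma)/n$.

For $\gamma=\hat\gamma$, definition (4) gives
$$d_1+\hat\gamma\ge a\sqrt{np},\qquad d_{\lceil n/2\rceil}+\hat\gamma\le2(d_1+\hat\gamma).$$
Thus $\operatorname{tr}R\ge n\|R\|/4$ and $a\sqrt{p/n}\le\hat\kappa\le Cp$. Moreover, $\hat\gamma$ is an integer with $|\hat\gamma|\le Cp^2$. In both cases,
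$$\operatorname{tr}R\ge c_1n\|R\|,\qquad\hat\kappa\ge c.\tag{B.1}$$

Let $\tau$ range over the $O(n\log p)$ integer powers of $1+1/n$ that cover the possible values of $\operatorname{tr}R$. Apply Lemma 2 to each possible $\gamma$ and $\tau$, with $u=(I+\tau\Sigma)^{-1}e_j$ and $v=e_k$ for all $j,k$. There are at most $p^6$ combinations, so all the bounds hold together with high probability.

Take the realized $\gamma$ and a grid point with $|\tau\hat\kappa-1|\le1/n$. Then $u^\top\Sigma u\le c_0$ and $\|Rx_k\|_2\le C\tau/\sqrt n$. Also,
$$u^\top Pv-\tau u^\top\Sigma(I-P)v=P_{jk}-\tau(\Sigma_{1/\tau})_{jk}.$$
Dividing by $\tau$ and using (A.3) proves (6).

By (6), (A.2) and (B.1), the blocks $\hat\kappa P_{N_jN_j}$ are at least $cI$. Since $MX-I=B(\hat\kappa P)$, inequality (A.4) gives
$$\|MX-I-B(\Sigma_{\hat\kappa})\|_{\max}\le C\lambda_0.$$
Together with (2) and Lemma 1, this proves (7).

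The upper bound on $\Omega_{jj}$ follows from
$$\|M_j\|_2\le\|\hat\kappa R\|\,\|X_{N_j}\|\,\|(\hat\kappa P_{N_jN_j})^{-1}\|\le C/\sqrt n.$$
The lower bound follows from $M_j^\top x_j=1$ and $\|x_j\|_2\le C\sqrt n$.

Finally, let $\gamma\ge0$ be deterministic, and let $\phi(\kappa)=(\operatorname{tr}\Sigma_\kappa+\gamma)/\kappa$ be the left side of (8). It is strictly decreasing. Since $\operatorname{tr}P=n-\gamma/\hat\kappa$, summing (6) over the diagonal gives
$$|\phi(\hat\kappa)-n|\le Cp\lambda_0/\hat\kappa\le Cn\lambda_0.$$
At least half of the eigenvalues $\sigma_i$ of $\Sigma$ lie in $[1/c_0,2c_0]$. For $\kappa\in[\hat\kappa/2,2\hat\kappa]$, therefore,
$$-\kappa\phi'(\kappa)=\frac\gamma\kappa+\sum_i\frac{\kappa\sigma_i}{(\kappa+\sigma_i)^2}\ge c\,\frac{p+\gamma}\kappa\ge cn.$$
Hence $|\log(\kappa_\gamma/\hat\kappa)|\le C\lambda_0$. The remaining claims follow from (A.3) and (A.4). ∎

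### B.2 Proof of Theorem 2

Write $B=B(\Sigma_{\kappa_\gamma})$. By Lemma 1, $\sqrt n\|Bh\|_\infty\le C\sqrt{\log p}\,\ell(\kappa_\gamma)$ with high probability. Thus statement 1 implies statement 2, by (7). Statement 2 implies statement 3, because $Z_j/\sqrt{\Omega_{jj}}$ is standard normal and $\Omega_{jj}\ge c$ with high probability.

For the converse, take $v$ with $\|v\|_1\le s$ and $\|\Sigma v\|_\infty\le1$, and set $\beta=\lambda_0v\in\mathcal B$. By Lemma 1, $h=\beta$ with high probability. Hence
$$\sqrt n(\hat\beta_j-\beta_j)=Z_j+\sqrt{\log p}\,(Bv)_j+o_p(1).$$
Let $\psi(x)=\Pr(|N(x,1)|\le z_{\alpha/2})$, which decreases strictly from $1-\alpha$ to $0$ on $[0,\infty)$. Conditioning on $X$ and using $c\le\Omega_{jj}\le C$ gives
$$\Pr(\beta_j\in I_j)\le\psi\big(c\sqrt{\log p}\,|(Bv)_j|\big)+o(1).\tag{B.2}$$
Choose $j$ and $v$ to attain $\ell(\kappa_\gamma)$. This shows that statement 3 implies statement 1, and proves the claim of zero coverage.

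For the average coverage, the definition of $B$, (A.2) and Lemma 1 give, with high probability,
$$n\|Bh\|_2^2\le Cn(\|\Sigma_{\kappa_\gamma}h\|_2^2+\|h\|_2^2)\le Cn\kappa_\gamma\|h\|_1\|\Sigma h\|_\infty\le C\kappa_\gamma s\log p.$$
If $\gamma=O(p)$, this is $o(p)$. For any fixed $\epsilon>0$, only $o(p)$ coordinates then have $\sqrt n|(Bh)_j|>\epsilon$. The claim follows from (7). ∎

### B.3 Proof of Theorem 3

*A bound on $B$.* Let $\Sigma\in\mathcal S(m)$ and $\kappa\ge c$. Define $\Psi_\kappa$ as in (1), and put $T=\kappa(\Psi+\kappa I)^{-1}=I-\Psi_\kappa/\kappa$. Since $\Sigma_\kappa=\kappa I-\kappa^2(\Sigma+\kappa I)^{-1}$, the Woodbury identity gives
$$\Sigma_\kappa-\Psi_\kappa=TF\{I+F^\top(\Psi+\kappa I)^{-1}F\}^{-1}F^\top T.\tag{B.3}$$
This matrix lies between $0$ and $(\kappa+c_0)T\Pi_FT$.

The matrix $\Gamma=\Psi_\kappa^{-1}$ has bandwidth $q$ and eigenvalues in $[c,C]$. In the series $\Gamma^{-1}=C^{-1}\sum_{i\ge0}(I-\Gamma/C)^i$, each column of the $i$-th power has $\ell_1$ norm at most $\sqrt{2iq+1}\,(1-c/C)^i$. Hence $\|Te_j\|_1\le C$. As $\|\Pi_F\|_{\max}\le1/m$, we obtain $\|\Sigma_\kappa-\Psi_\kappa\|_{\max}\le C\kappa/m$.

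The vector $\Gamma e_j$ is supported on $N_j$ and satisfies $\Psi_\kappa\Gamma e_j=e_j$. Therefore $B(\Psi_\kappa)=0$, and (A.4) gives
$$\|B(\Sigma_\kappa)\|_{\max}\le C\kappa/m.\tag{B.4}$$

*Part (a).* If $\gamma=O(p)$, then (B.4) gives $\sqrt{\log p}\,\ell(\kappa_\gamma)\le Ctp/(nm)$. Theorem 2 proves sufficiency.

Conversely, suppose $m\le C_1tp/n$ along a subsequence, with $C_1\ge1$ fixed. Choose a set $H$ of size $g=\lceil C_1tp/n\rceil=o(p)$ with $H\cap N_1=\{1\}$. Let $\rho=1/t$ and $\Sigma=I+\rho1_H1_H^\top\in\mathcal S(m)$. For $k\in H\setminus\{1\}$ and $\kappa=\kappa_\gamma\ge cp/n$,
$$B(\Sigma_\kappa)_{1k}\ge\tfrac12(\Sigma_\kappa)_{1k}=\frac{\rho\kappa^2}{2(1+\kappa)(1+\kappa+\rho g)}\ge c\rho.$$
Take $J\subset H\setminus\{1\}$ of size $s$ and $v=1_J/2$. Then $\|\Sigma v\|_\infty=(1+\rho s)/2\le1$ and $\sqrt{\log p}\,(B(\Sigma_\kappa)v)_1\ge c$. By (B.2), the intervals are not valid.

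*Part (b).* Let $r=\operatorname{rank}F$. In the eigenbasis of $\Sigma$, we have $K=\sum_i\sigma_i\xi_i\xi_i^\top$, with independent $\xi_i\sim N(0,I_n)$ and $\sigma_i\le c_0$ for $i>r$. Apply (F1) with $x=3n$ on a $1/4$-net of the unit sphere of size at most $9^n$. With high probability,
$$\Big\|\sum_{i>r}\sigma_i(\xi_i\xi_i^\top-I)\Big\|\le C\sqrt{np}.$$
The other terms form a positive semidefinite matrix of rank at most $r\le n/2$. Consequently
$$d_{\lceil n/2\rceil}-d_1\le d_{n-r}-d_1\le C\sqrt{np}.\tag{B.5}$$
It follows that $\hat\kappa\le4(d_1+\hat\gamma)/n\le Ca\sqrt{p/n}$. Now combine (7), (B.4) and Lemma 1.

*Part (c).* From $R^2\preceq\|R\|R$ and (6),
$$\Omega_{jj}\le\frac{n\|R\|}{\operatorname{tr}R}\,[(\hat\kappa P_{N_jN_j})^{-1}]_{jj}\le\frac{n\|R\|}{\operatorname{tr}R}\,\big\{(\Sigma^{-1})_{jj}+\hat\kappa^{-1}+C\lambda_0\big\}.$$
Here we used $[(S_{NN})^{-1}]_{jj}\le(S^{-1})_{jj}$ for $S\succ0$. By (B.5) and $d_1+\hat\gamma\ge a\sqrt{np}$, the ratio tends to one. Also $\hat\kappa\ge a\to\infty$. ∎

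### B.4 Proof of Theorem 4

If the limit inferior is positive, Theorem 3(b) with $a=1$ bounds the bias by $C/\sqrt n$. Widening (5) by this amount gives valid Gram-based intervals of root-$n$ length.

Otherwise, pass to a subsequence along which $m=o(t\theta)$, where $\theta=\sqrt{p/n}$.

*Construction.* Define
$$L=\min\{t\theta/m,\ \theta,\ \sqrt{\log p}\}^{1/4}\to\infty,\qquad \rho=L/t,\qquad g=\lceil t\theta/L^4\rceil.$$
For large $n$,
$$g\ge m,\qquad s<g=o(p),\qquad \rho s\le1,\qquad1+\rho g\le3\theta/L^3.$$
Choose $G$ of size $g$, disjoint from $N_1$, and $J\subset G$ of size $s$. With $H=G\cup\{1\}$, set
$$\Sigma=I+\rho1_H1_H^\top,\qquad\beta=\frac{\lambda_0}2\,1_J,\qquad\beta'=\frac{\lambda_0\rho s}{2(1+\rho)}\,e_1.$$
Then $\Sigma\in\mathcal S(m)$ and $\sqrt n|\beta_1-\beta_1'|\ge L/4$. By Lemma 1, the lasso is zero with high probability at both vectors. It remains to compare the laws of $(y,K,X_{N_1})$.

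*Decomposition.* Let $u=1_G/\sqrt g$. Write $1_J=(s/\sqrt g)u+\eta u'$, where $u'$ is a unit vector supported on $G$, $u'\perp u$ and $\eta^2\le s$. Put $w=Xu$ and $w'=Xu'$. Then
$$w\mid X_{N_1}\sim N(\nu x_1,\omega I),\qquad\nu=\frac{\rho\sqrt g}{1+\rho},\qquad\omega=1+\frac{\rho g}{1+\rho}.$$
The matrix $\Sigma$ acts as the identity on vectors orthogonal to $u$ and to all $e_k$ with $k\in N_1$. Hence
$$K=X_{N_1}X_{N_1}^\top+ww^\top+W,\qquad W=w'w'^\top+W'.$$
Here $w'\sim N(0,I_n)$, $W'\sim\mathrm{Wishart}_n(p-|N_1|-2,I)$ and $(X_{N_1},w)$ are independent.

With $b_1=\lambda_0s/(2\sqrt g)$ and $b_2=\lambda_0\eta/2$, the responses under $\beta$ and $\beta'$ are
$$y=b_1w+b_2w'+\varepsilon\qquad\text{and}\qquad y=b_1\nu x_1+\varepsilon.$$

*Removing $w'$.* Apply Lemma 3 to $w'$ and $W'$, with mean zero and variance one. Its conditions hold because $p/n\to\infty$ and $nb_2^4\le s^2\log^2p/n\to0$. Deleting $b_2w'$ from $y$ thus changes the law of $(y,W,w,X_{N_1})$ by $o(1)$ in total variation.

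*Replacing $w$ by its mean.* Condition on $X_{N_1}$, on the high-probability event $\|x_1\|_2^2\le2(1+\rho)n$. Apply Lemma 3 to $w$ and $W$, with $\mu=\nu x_1$. We have
$$\|\mu\|_2^2\le2\omega n,\qquad\delta\le C/L^3,\qquad b_1^2\|\mu\|_2^2\le CL^2.$$
Moreover, $b_1^2\omega\le\lambda_0^2s^2(1/g+\rho)\le2s\lambda_0^2$, so $nb_1^4\omega^2\to0$. Replacing $b_1w$ by $b_1\nu x_1$ therefore changes the law of $(y,K,X_{N_1})$ by $o(1)$. The result is the law under $\beta'$.

A valid Gram-based interval must then contain both $\beta_1$ and $\beta_1'$ with probability at least $1-2\alpha-o(1)$. On that event its length is at least $L/(4\sqrt n)$. ∎

### B.5 Proof of Theorem 5

For sufficiency take $\gamma=p^4$. Then $\|\Sigma-\Sigma_{\kappa_\gamma}\|\le\|\Sigma\|^2/\kappa_\gamma\le C\lambda_0$. By (7), (A.4) and Lemma 1, with high probability
$$\|\sqrt n(\hat\beta-\beta)-Z\|_\infty\le C\sqrt{\log p}\,\ell(\infty)+o(1).$$
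Widening (5) accordingly gives the required intervals.

For necessity, let $j$ and $v$ attain $\ell(\infty)$, and write $N=N_j$. Subtract $\Sigma_{NN}^{-1}(\Sigma v)_N$ from the coordinates of $v$ in $N$, and call the result $\tilde v$. Then
$$(\Sigma\tilde v)_N=0,\qquad|\tilde v_j|=\ell(\infty),\qquad\|\tilde v\|_1\le Cs,\qquad\|\Sigma\tilde v\|_\infty\le C.$$
In particular, $\lambda_0^2\,\tilde v^\top\Sigma^3\tilde v\le C\lambda_0^2\|\Sigma\|^2s=o(p/n^2)$. Lemma 4 applies to $\tilde v/C$ with $b=\lambda_0$. A valid Gram-based interval for $\beta_j$ thus has length at least $c\lambda_0\ell(\infty)$ with probability at least $1-2\alpha-o(1)$. ∎

## Appendix C: Proofs of the lemmas

### C.1 Proof of Lemma 1

Let $\hat\Sigma=X^\top X/n$ and $S=\{j:|\beta_j|>\lambda_0\}$. Then $|S|\le s$ and $\|\beta_{S^c}\|_1\le s\lambda_0$. Compare the lasso objective at $\hat\beta^L$ and $\beta$, using $\|X^\top\varepsilon/n\|_\infty\le\lambda/2$. This gives
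$$h^\top\hat\Sigma h+\lambda\|h\|_1\le4\lambda\sqrt s\,\|h\|_2+4\lambda s\lambda_0.$$
If $\|h\|_2\le\sqrt s\lambda_0$, then $\|h\|_1\le8s\lambda_0$. Otherwise $\|h\|_1\le8\sqrt s\|h\|_2$, and (A.1) yields $h^\top\hat\Sigma h\ge(c_0^{-1}-Cs\lambda_0)\|h\|_2^2$. Since $s\lambda_0\to0$, we get $\|h\|_2\le C\sqrt s\lambda_0$, and again $\|h\|_1\le Cs\lambda_0$.

The optimality conditions give $\|\hat\Sigma h\|_\infty\le3\lambda/2$. Hence $\|\Sigma h\|_\infty\le3\lambda/2+C\lambda_0\|h\|_1\le C\lambda_0$.

Under the additional hypotheses, $\|X^\top y/n\|_\infty\le\lambda_0+Cs\lambda_0^2+\lambda/2<\lambda$. Zero is then the unique minimizer. ∎

### C.2 Proof of Lemma 2

We may assume $u^\top\Sigma u=1$. Put $g=Xu$, $\zeta=\Sigma u$ and $\bar\zeta=\zeta/\|\zeta\|_2$. Then $g\sim N(0,I_n)$ is independent of $X_0=X-g\zeta^\top$. Define
$$X_1=X(I-\bar\zeta\bar\zeta^\top)=X_0(I-\bar\zeta\bar\zeta^\top),\qquad z=X\bar\zeta=X_0\bar\zeta+\|\zeta\|_2\,g.$$
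Thus $K=K_1+zz^\top$, where $K_1=X_1X_1^\top$ is a function of $X_0$.

Let $e$ be a unit eigenvector for the smallest eigenvalue of $K_1$. Let $R_1$ be the inverse of $K_1+\gamma I$ on $e^\perp$, extended by zero, and set $R_1=0$ if this inverse does not exist. If $K+\gamma I\succ0$, eigenvalue interlacing shows that the inverse exists and that
$$\|R_1\|\le\|R\|,\qquad|\operatorname{tr}R_1-\operatorname{tr}R|\le\|R\|.\tag{C.1}$$
Removing $e$ is what allows $\gamma$ to be negative.

Set $r=RXv$ and $b=u^\top\Sigma(I-P)v$. Since $Xv=X_1v+z\bar\zeta^\top v$ and $z^\top r=\bar\zeta^\top Pv$,
$$(K_1+\gamma I)r=Xv-zz^\top r=X_1v+\frac b{\|\zeta\|_2}X_0\bar\zeta+bg.$$
Let $\Pi$ project on the span of $e$, $R_1X_1v$ and $R_1X_0\bar\zeta$. Multiplying by $(I-\Pi)R_1$ gives $(I-\Pi)r=b(I-\Pi)R_1g$. Therefore
$$u^\top Pv=g^\top r=g^\top\Pi r+b\tilde\tau,\qquad\tilde\tau=g^\top(I-\Pi)R_1g.\tag{C.2}$$

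Both $\Pi$ and $R_1$ are functions of $X_0$, and $\Pi$ has rank at most three. By (F1), with conditional probability at least $1-p^{-7}$,
$$\|\Pi g\|_2\le C\sqrt{\log p},\qquad\|g\|_2\le C\sqrt n,\qquad|\tilde\tau-\operatorname{tr}R_1|\le C\sqrt{n\log p}\,\|R_1\|.$$
Under the hypotheses of the lemma, (C.1) then gives $|\tilde\tau-\tau|\le C\lambda_0\tilde\tau$. Also $|b\tilde\tau|=|g^\top(I-\Pi)r|\le C\sqrt n\|r\|_2$. Substituting in (C.2),
$$|u^\top Pv-\tau b|\le\|\Pi g\|_2\|r\|_2+C\lambda_0|b\tilde\tau|\le C\sqrt{\log p}\,\|r\|_2.\qquad∎$$

### C.3 Proof of Lemma 3

Let $S=W+ww^\top$. The Wishart density is proportional to $(\det W)^{(p'-n-1)/2}e^{-\operatorname{tr}W/2}$. The density of $w$ given $S$ is therefore proportional to $\exp\{\mu^\top w/\omega-U(w)\}$ on the ellipsoid $w^\top S^{-1}w<1$, where
$$U(w)=\tfrac12(\omega^{-1}-1)\|w\|_2^2-\tfrac12(p'-n-1)\log(1-w^\top S^{-1}w).$$
The function $U$ is even, and
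$$\nabla^2U\succeq(\omega^{-1}-1)I+(p'-n-1)S^{-1}.$$

By (F1), (F2) and $\omega n=\delta\sqrt{np'}$, the event $\mathcal G=\{\|S\|\le p'+C\sqrt{np'}\}$ has probability at least $1-Ce^{-cn}$. On $\mathcal G$, for large $n$,
$$\nabla^2U\succeq I/\bar\omega,\qquad\bar\omega=\omega/(1-C\delta).$$
By (F3), every exponential tilt of $e^{-U}$ has covariance at most $\bar\omega I$. The log-Laplace transform of $e^{-U}$ thus has Hessian at most $\bar\omega I$. Its gradient vanishes at zero because $U$ is even. Writing $\bar w=\mathrm E[w\mid S]$, we conclude that on $\mathcal G$
$$\|\bar w\|_2\le\frac{\|\mu\|_2}{1-C\delta},\qquad\mathrm E\big[e^{x^\top(w-\bar w)}\mid S\big]\le e^{\bar\omega\|x\|_2^2/2}\quad\text{for all }x.\tag{C.3}$$

Since $\mathrm E\bar w=\mu$, the first bound gives
$$\mathrm E\|\bar w-\mu\|_2^2=\mathrm E\|\bar w\|_2^2-\|\mu\|_2^2\le C\delta\|\mu\|_2^2+C\omega ne^{-cn}.$$
The last term bounds the contribution of $\mathcal G^c$, by the Jensen and Cauchy–Schwarz inequalities. Hence $b^2\mathrm E\|\bar w-\mu\|_2^2\to0$. The total variation distance between the laws of $(S,b\bar w+\varepsilon)$ and $(S,b\mu+\varepsilon)$ therefore tends to zero.

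It remains to compare $bw+\varepsilon$ with $b\bar w+\varepsilon$, given $S$ and on $\mathcal G$. Let $\tilde w$ be a conditionally independent copy of $w$. The $\chi^2$ divergence satisfies
$$1+\chi^2=\mathrm E\big[e^{b^2(w-\bar w)^\top(\tilde w-\bar w)}\mid S\big]\le\mathrm E\big[e^{b^4\bar\omega\|w-\bar w\|_2^2/2}\mid S\big]\le(1-b^4\bar\omega^2)^{-n/2}.$$
Both inequalities use (C.3). The second also uses $e^{\|x\|_2^2/2}=\mathrm Ee^{\xi^\top x}$ for standard normal $\xi$. The right side tends to one. ∎

### C.4 Proof of Lemma 4

By Lemma 1, the lasso is zero with high probability under both hypotheses. It suffices to compare the laws of $(y,K,X_N)$, where $N=N_j$.

*Reduction to one row.* Put $\zeta=b\Sigma v$ and $r^2=b^2v^\top\Sigma v\le s\lambda_0^2$. Consider the model $X=X^0+y\zeta^\top$, where $y\sim N(0,I_n)$ is independent of $X^0$, and $X^0$ has independent $N(0,\Sigma)$ rows. After whitening the regressors, it differs from the regression model with $\beta=bv$ in one bivariate block only. The two covariance matrices of that block are
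$$\begin{pmatrix}1+r^2&r\\r&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&r\\r&1+r^2\end{pmatrix}.$$
The Kullback–Leibler divergence for $n$ observations is $nr^4/2\to0$. We may therefore use the new model as the alternative.

Condition on $y$, and rotate the observations so that $y$ is a positive multiple of the first unit vector. The last $n-1$ rows of the design, denoted $X_-$, have the same law under both hypotheses. Condition on them too. The first row is $z\sim N(0,\Sigma)$ under the null and $z+\mu$ under the alternative, where $\mu=\|y\|_2\,\zeta$.

Let $V$ be the span of the rows of $X_-$ and of $\{e_k:k\in N\}$, with projection $\Pi$. The pair $(K,X_N)$ depends on the first row only through its projection on $V$ and its squared norm.

*The shift inside $V$.* Write an element of $V$ as $w=X_-^\top f+w_0$, with $w_0$ supported on $N$. Since $\mu_N=0$, we have $w^\top\mu=f^\top X_-\mu$. By (F2), applied to the columns outside $N$, with high probability $\|w\|_2^2\ge cp\|f\|_2^2$ for all such $w$. Consequently
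$$\|\Pi\mu\|_2^2\le C\|X_-\mu\|_2^2/p=O_p(n^2b^2v^\top\Sigma^3v/p)=o_p(1).$$
As $\Sigma\succeq I/c_0$, replacing $\mu$ by $\mu'=(I-\Pi)\mu$ costs $o_p(1)$ in total variation.

*The shift outside $V$.* Adding $\mu'$ leaves $\Pi z$ unchanged and adds $D=2\mu'^\top z+\|\mu'\|_2^2$ to $\|z\|_2^2$. By Cauchy–Schwarz,
$$\|\mu'\|_2^2\le\|y\|_2^2\,b^2v^\top\Sigma^2v\le\|y\|_2^2\,r\,(b^2v^\top\Sigma^3v)^{1/2}=o_p(\sqrt p).$$
Since $\|\Sigma\|\le c_0p$, we also have
$$\mu'^\top\Sigma\mu'\le2\mu^\top\Sigma\mu+2\|\Sigma\|\,\|\Pi\mu\|_2^2=o_p(p).$$
Thus $D=o_p(\sqrt p)$.

Write $z=z_0+c_0^{-1/2}\xi$, with $\xi\sim N(0,I_p)$ independent of $z_0$. Condition on $z_0$ and on the projection of $\xi$ on $V+\operatorname{span}(\mu')$. This fixes $\Pi z$ and $D$. The variable $c_0\|z\|_2^2$ is then a constant plus a noncentral $\chi^2$ variable with at least $p/3$ degrees of freedom.

It therefore contains an independent central $\chi^2$ summand whose density is unimodal and bounded by $C/\sqrt p$. Shifting $\|z\|_2^2$ by $D$ changes its conditional law by at most $\min(1,C|D|/\sqrt p)$ in total variation. The expectation of this bound tends to zero. ∎
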